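# A short proof of an explicit upper bound for symmetric Hopfield storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ independent uniform binary memories on $n$ neurons, to be stored strictly and simultaneously by real symmetric zero-diagonal interactions with free biases. We prove that

$$\mathbb P\{\text{storage at } m=\lfloor\alpha n\rfloor\}\longrightarrow0\qquad\text{for every fixed}\quad\boxed{\alpha>2-\frac1{128\pi^3}=1.99974\ldots}$$

This contains the earlier theorem at load $1.999999$. The proof uses one explicit antisymmetric matrix to split the network problem into single-neuron problems. Each is settled by two estimates on the statistical dimension of a cone, and a union bound finishes the argument. The only inputs are textbook facts about cones and independent random variables. Gaussian min–max comparison, matrix replacement, diameter estimates, the full-network transfer theorem and computer arithmetic are not needed.

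**Contents**

1. The problem and the result
2. Assessment of the earlier work
3. Standard inputs
4. New estimate I: an antisymmetric cut lowers the dimension
5. New estimate II: each further memory costs half a dimension
6. Closing the full-network argument
7. Scope and limits

## 1 The problem and the result

Draw memories $s^1,\dots,s^m$ independently and uniformly from $\{-1,1\}^n$. They are *strictly stored* if some $J\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$ satisfy

$$J=J^\top,\qquad J_{ii}=0,\qquad s_i^\mu\Big(\sum_{j\ne i}J_{ij}s_j^\mu+h_i\Big)>0\quad\text{for all } i,\mu. \tag{1}$$

Let $p_n(m)$ be the probability of this event, and set

$$\alpha_-=\sup\{\alpha>0:p_n(\lfloor\alpha n\rfloor)\to1\},\qquad \alpha_+=\inf\{\alpha>0:p_n(\lfloor\alpha n\rfloor)\to0\}.$$

**Theorem 1.1.** *Put $\alpha_*=2-1/(128\pi^3)$. For every fixed $\alpha>\alpha_*$, the probability $p_n(\lfloor\alpha n\rfloor)$ tends to zero faster than any power of $1/n$. Hence $\alpha_-$ and $\alpha_+$ are at most $\alpha_*<1.99975$. In particular,*

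$$p_n(\lfloor(2-10^{-6})n\rfloor)\longrightarrow0.$$

The last statement, with its consequences for $\alpha_\pm$, is the main theorem of [S].

The plan is as follows. If $A$ is antisymmetric and $J$ is symmetric, their rows satisfy $\sum_i\langle A_i,J_i\rangle=0$. Some neuron must therefore obey the extra inequality $\langle A_i,J_i\rangle\le0$. After the first $3n/2$ memories, the feasible weights of a neuron form a cone of statistical dimension about $n/4$. Section 4 builds $A$ from those memories so that, for every neuron, the extra inequality removes a fixed fraction of this dimension. Section 5 shows that about $2D$ further memories destroy a cone of dimension $D$. Fewer than $n/2$ further memories then suffice, as Section 6 concludes.

## 2 Assessment of the earlier work

### 2.1 What is kept and what is replaced

The closest work is [S], which sharpens the bound $2-10^{-29}$ of an unpublished manuscript [U] and imports much of that manuscript's machinery. Our description of [U] relies on [S]. We know of no other proof of a bound below two for this model.

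We keep their guiding idea: the weights that separate neurons prefer are not fully reciprocal. The need for a skew-symmetric component in a dual certificate is also pointed out in [S, Section 9.2]. We use no lemma from either paper.

| Task | Treatment in [S] and [U] | Treatment here |
|---|---|---|
| Detect nonreciprocity | Regularized centers, coercivity, projection regularity, a hard-margin bound and a positive-map inequality | One inner product with an explicit matrix |
| Control all feasible rows | Heavy coordinates, matrix replacement, Gaussian min–max comparison and a diameter bound | A Taylor expansion for one added constraint, and a small-ball bound |
| Handle dependent rows and arbitrary row scales | A transfer theorem based on finite-feature response and uniform sampling | The identity $\sum_i\langle A_i,J_i\rangle=0$ and a union bound |

### 2.2 What the literature supplies

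The upper bound two comes from Cover's count of dichotomies [C]. Gardner, Gutfreund and Yekutieli studied the effect of symmetry in strongly diluted networks by the replica method [G]. The obstacles in the fully connected case are discussed in [A].

Several of our tools have known antecedents.

- Statistical dimension and its role in conic phase transitions are due to Amelunxen, Lotz, McCoy and Tropp [ALMT]. The chi-square description of projections in Section 5.1 appears there and in [MT].
- Lemma 4.2 is a sampling form of the fact that a generic point has a fixed number of projections of each dimension onto the chambers of a hyperplane arrangement. Klivans and Swartz proved this on average [KS], and Lofano–Paolini and Kabluchko proved it pointwise [LP, K]. A similar correspondence between subsets and sign vectors occurs in linear complementarity [SW].
- Theorem 5.1 is a half-space counterpart, for polyhedral cones, of one direction of the universality theorem of Oymak and Tropp [OT]. We give a direct proof. Adding one constraint at a time follows the cavity method [Mz], and the last step is Mendelson's small-ball method [Me].

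All the versions we need are proved below.

## 3 Standard inputs

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$, independent of the memories. We write $t_-=\max(-t,0)$ and take $\operatorname{sgn}0=1$.

### 3.1 Projection onto a cone

Let $K$ be a closed convex cone, with nearest-point map $\Pi_K$. Then $w=\Pi_Kz$ exactly when

$$w\in K,\qquad\langle z-w,w\rangle=0,\qquad\langle z-w,v\rangle\le0\quad\text{for all }v\in K. \tag{2}$$

It follows that

$$\|\Pi_Kz\|=\max\{\langle z,v\rangle:v\in K,\ \|v\|\le1\}. \tag{3}$$

The function $f_K(z)=\|\Pi_Kz\|^2$ is continuously differentiable, with gradient $2\Pi_Kz$. The *statistical dimension*

$$\delta(K)=\mathbb E f_K(g)\in[0,n]$$

increases with $K$, by (3).

Suppose $K$ is polyhedral and $F$ is a face. The points projecting into the relative interior of $F$ form the orthogonal sum of that relative interior and a polyhedral cone in $F^\perp$. On this set, $\Pi_K$ is the orthogonal projection onto $\operatorname{span}F$.

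### 3.2 Polynomials and independent sums

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-p})$ for every $p$. As in random matrix theory, $U\prec V$ means that $|U|\le n^\varepsilon V$ w.o.p. for each fixed $\varepsilon>0$. For a random variable, $U=o(V)$ means that $|U|\le\varepsilon V$ w.o.p. for each fixed $\varepsilon>0$. Our bounds are uniform in their indices, so polynomially many may be used together.

We use two moment inequalities, often conditionally. Their stated consequences follow from Markov's inequality.

**(P)** A polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^{d/2}\|Q\|_2$ for $p\ge2$. This is Bonami's inequality [O, Chapter 9]. For bounded $d$ it gives $Q\prec\|Q\|_2$.

**(I)** If $O(n)$ independent variables $U_j$ have uniformly bounded moments of each order, then $\|\sum_j(U_j-\mathbb EU_j)\|_p=O_p(\sqrt n)$. This is the Marcinkiewicz–Zygmund inequality. It gives $\sum_j(U_j-\mathbb EU_j)\prec\sqrt n$.

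### 3.3 Two concentration inequalities

Both facts here are in [BLM, Chapters 3, 6 and 11]. The first is the Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.

For the second, let $a^1,\dots,a^k$ be independent uniform sign vectors and let $\Omega\subset\mathbb R^n$ be nonempty and compact. Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz with $\chi(0)=0$, and put

$$M=\sup_{v\in\Omega}\sum_{\mu\le k}\big[\mathbb E\chi(\langle a^\mu,v\rangle)-\chi(\langle a^\mu,v\rangle)\big].$$

Symmetrization, contraction and bounded differences give, for $t\geq 0$,

$$\mathbb EM\le2\,\mathbb E\sup_{v\in\Omega}\Big\langle\sum_{\mu\le k}a^\mu,v\Big\rangle,\qquad\mathbb P\{M\ge\mathbb EM+t\}\le e^{-2t^2/k}. \tag{4}$$

## 4 New estimate I: an antisymmetric cut lowers the dimension

Put $r=\lfloor3n/2\rfloor$, $R_1=\{1,\dots,n\}$ and $R_2=\{n+1,\dots,r\}$. The first block of memories defines the usual Hebbian matrix and its centered squared fields:

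$$H_{jk}=\frac1n\sum_{\nu\in R_1}s_j^\nu s_k^\nu\quad(j\ne k),\qquad H_{jj}=0,\qquad\phi_j(s)=\langle H_j,s\rangle^2-\|H_j\|^2.$$

The second block defines the antisymmetric matrix

$$A_{ij}=\sum_{\mu\in R_2}s_i^\mu s_j^\mu\big(\phi_i(s^\mu)-\phi_j(s^\mu)\big). \tag{5}$$

Fix a neuron $i$. Let $y_\mu=s_i^\mu$ be its labels, and let $x^\mu$ be $s^\mu$ with the $i$th entry replaced by $1$. Coordinate $i$ of a weight vector thus holds the bias. Define

$$K_i=\{v:y_\mu\langle x^\mu,v\rangle\ge0\text{ for all }\mu\le r\},\qquad C_i=\{v\in K_i:\langle A_i,v\rangle\le0\}.$$

**Theorem 4.1.** *For every fixed $\varepsilon>0$, with overwhelming probability and uniformly in $i$,*

$$\delta(C_i)\le\Big(1-\frac1{64\pi^3}+\varepsilon\Big)\frac n4.$$

The proof computes the angle between $A_i$ and $\Pi_{K_i}g$.

### 4.1 Sample the active constraints before the labels

Write $X=(x^\mu)_{\mu\le r}$. In the *original model*, $y\in\{-1,1\}^r$ is uniform and independent of $(X,g)$.

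In the *sampled model* we generate $y$ differently. Choose a uniformly random subset $T\subset\{1,\dots,r\}$, independently of $(X,g)$. Let $w$ be the orthogonal projection of $g$ onto

$$L=\{x^\mu:\mu\in T\}^\perp.$$

Write $w-g=\sum_{\mu\in T}\lambda_\mu x^\mu$ with coefficients of least norm, and set

$$y_\mu=\operatorname{sgn}\lambda_\mu\quad(\mu\in T),\qquad y_\mu=\operatorname{sgn}\langle x^\mu,w\rangle\quad(\mu\notin T). \tag{6}$$

In both models, $H$, $A$, $K_i$ and $C_i$ are the same functions of $(X,y)$.

**Lemma 4.2.** *In the sampled model, $w=\Pi_{K_i}g$, and $\dim L=n-|T|$ w.o.p. The laws of $(X,y,g)$ in the two models are at total variation distance $O(e^{-cn})$, for an absolute constant $c>0$.*

*Proof.* By (6), $w\in K_i$, and $w-g$ is a nonnegative combination of the vectors $y_\mu x^\mu$. Also $w-g\perp w$. So (2) gives $w=\Pi_{K_i}g$.

Call $T$ *regular* if no $x^\mu$ with $\mu\le r$ lies in the span of $\{x^\nu:\nu\in T\setminus\{\mu\}\}$. In that case $\dim L=n-|T|$. A $d$-dimensional subspace contains at most $2^d$ sign vectors, so a given $T$ is irregular with probability at most $r2^{|T|-n+1}$. Since $|T|\le0.9n$ outside an event of exponentially small probability, the random set is irregular with probability $O(e^{-cn})$.

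Now fix $X$. For almost every $g$, every regular $T$ satisfies

$$T=\{\mu:\langle x^\mu,w\rangle=0\}=\{\mu:\langle x^\mu,\Pi_{K_i}g\rangle=0\}.$$

The right side is determined by $(X,y,g)$, so the map $T\mapsto y$ is injective on regular sets. There are as many subsets as sign vectors. Given $(X,g)$, the distance of the law of $y$ from uniform is therefore at most the fraction of irregular sets. Average over $(X,g)$. $\square$

Statements about $(X,y,g)$ that hold w.o.p. thus pass between the models in both directions. The sampled model is useful because the vectors $x^\mu$ with $\mu\notin T$ are independent of $w$, given $T$.

### 4.2 The length of the row

In this subsection we work in the original model. Put $G_{jl}=\sum_{k\ne i}H_{jk}H_{lk}$. Then

$$H_{jl}\prec n^{-1/2},\qquad G_{jl}-\mathbf 1_{j=l}\prec n^{-1/2}. \tag{7}$$

The first bound is (P). For the second, condition on the states of neurons $j$ and $l$ in all memories. The variables $nH_{jk}H_{lk}$, for $k\notin\{i,j,l\}$, are then independent with bounded moments. Their mean is $1$ if $j=l$ and $H_{jl}$ otherwise, so (I) applies.

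Call $H$ *typical* if all the left sides in (7) have absolute value at most $n^{-1/3}$. This holds w.o.p. Condition on a first block with typical $H$, and define

$$\psi_j(x)=\sum_{\substack{k\ne l\\k,l\ne i}}H_{jk}H_{jl}x_kx_l,\qquad\xi(x)=\big(\mathbf 1_{j\ne i}\,x_j\psi_j(x)\big)_{j\le n}.$$

Note that $\psi_j$ does not involve $x_j$, and that **the map $\xi$ does not depend on the labels $y$**.

Let $x$ be an independent copy of $x^1$. Distinct monomials are orthonormal, so uniformly in $j$, $l$ and $v\in\mathbb R^n$,

$$\mathbb E_x[\psi_j\psi_l]=2G_{jl}^2-2\sum_{k\ne i}H_{jk}^2H_{lk}^2=2\cdot\mathbf 1_{j=l}+o(1), \tag{8}$$

$$\mathbb E_x\langle\xi(x),v\rangle^2\le6\sum_jv_j^2G_{jj}^2=O(\|v\|^2). \tag{9}$$

The factor $6$ counts the orderings of a cubic monomial.

Set

$$V(x)=\psi_i(x)\,x-\xi(x),\qquad B=\sum_{\mu\in R_2}y_\mu V(x^\mu).$$

Separating the terms that contain neuron $i$ gives $\phi_j(s^\mu)=\psi_j(x^\mu)+2H_{ij}y_\mu\sum_{k\ne i}H_{jk}x_k^\mu$. By (5) and (P), for $j\ne i$,

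$$B_j-A_{ij}=2H_{ij}\sum_{\mu\in R_2}\sum_{k\ne i}H_{jk}x_j^\mu x_k^\mu\prec|H_{ij}|\sqrt n.$$

Also $B_i-A_{ii}=\sum_{\mu\in R_2}y_\mu\psi_i(x^\mu)\prec\sqrt n$. Since $\|H_i\|^2=G_{ii}\le2$, we obtain

$$\|A_i-B\|\prec\sqrt n. \tag{10}$$

Let $\mu\in R_2$. By (8) and (P), $\psi_j(x^\mu)\prec1$, so $\xi(x^\mu)$ and $V(x^\mu)$ have norm $\prec\sqrt n$. By (9) and (P), their inner products with a fixed vector $v$ are $\prec\|v\|$. Conditioning on $x^\nu$ therefore gives

$$\langle\xi(x^\mu),\xi(x^\nu)\rangle\prec\sqrt n,\qquad\langle V(x^\mu),V(x^\nu)\rangle\prec\sqrt n\qquad(\mu\ne\nu\text{ in }R_2).$$

Expanding a squared norm and using the first bound yields

$$\max_{|c_\mu|\le1}\Big\|\sum_{\mu\in R_2}c_\mu\,\xi(x^\mu)\Big\|\prec n^{5/4}. \tag{11}$$

The second bound, with (P) applied to the signs $(y_\mu)_{\mu\in R_2}$, shows that the off-diagonal part of $\|B\|^2$ is $\prec n^{3/2}$. For the diagonal part, (8) and (P) show that $\|V(x)\|^2/n$ has mean $4+o(1)$ and bounded moments. There are $\lfloor n/2\rfloor$ diagonal terms, so (I) and (10) give

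$$\|A_i\|^2=(2+o(1))\,n^2. \tag{12}$$

### 4.3 Three expectations for one fresh memory

**Lemma 4.3.** *Let $H$ be typical, let $u$ be a unit vector with $\|u\|_\infty\le n^{-1/3}$, and put $Z=\langle x,u\rangle$. Uniformly in such $H$ and $u$,*

$$\mathbb E_x|Z|=\sqrt{\tfrac2\pi}+o(1),\qquad\mathbb E_x\big[\psi_i(x)|Z|\big]=\sqrt{\tfrac2\pi}\,\langle H_i,u\rangle^2+o(1),$$

$$\mathbb E_x\big[\operatorname{sgn}(Z)\langle\xi(x),u\rangle\big]=o(1).$$

*Proof.* It suffices to consider sequences along which $\langle H_i,u\rangle$ has a limit $\rho$. By the central limit theorem, $(Z,\langle H_i,x\rangle)$ converges in law to a pair $(N,N')$ of standard normals with correlation $\rho$. Moments of each order stay bounded, which gives the first formula. The second follows from $\psi_i(x)=\langle H_i,x\rangle^2-G_{ii}$ and

$$\mathbb E\big[(N'^2-1)|N|\big]=\rho^2\,\mathbb E\big[|N|^3-|N|\big]=\rho^2\sqrt{2/\pi}.$$

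For the third formula we integrate by parts, as in Stein's method. Fix $\Lambda>0$ and let $\sigma(z)=\tanh(\Lambda z)$. For $j\ne i$, the polynomial $\psi_j$ is independent of $x_j$. Taylor expansion in that coordinate gives

$$\mathbb E_x[x_j\psi_j\,\sigma(Z)]=u_j\,\mathbb E_x[\psi_j\,\sigma'(Z)]+O_\Lambda(u_j^2).$$

Multiply by $u_j$ and sum:

$$\mathbb E_x[\sigma(Z)\langle\xi(x),u\rangle]=\mathbb E_x\Big[\sigma'(Z)\sum_{j\ne i}u_j^2\psi_j\Big]+O_\Lambda(\|u\|_\infty).$$

By (8), the sum on the right has second moment at most $2\sum_ju_j^4+o(1)=o(1)$. So the left side tends to zero.

By (9) and Cauchy–Schwarz, replacing $\sigma$ by $\operatorname{sgn}$ changes the left side by $O(\|\sigma(Z)-\operatorname{sgn}Z\|_2)$, with a constant independent of $\Lambda$. This norm tends to $\|\sigma(N)-\operatorname{sgn}N\|_2$, which tends to zero as $\Lambda\to\infty$. $\square$

### 4.4 The inner product

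We now work in the sampled model. By (I),

$$|T|=(\tfrac34+o(1))n,\qquad|R_1\setminus T|=(\tfrac12+o(1))n,\qquad|R_2\setminus T|=(\tfrac14+o(1))n.$$

Given $(X,T)$, the vector $w$ is a standard Gaussian on $L$, independent of $g-w$. Hence

$$\|w\|^2=(\tfrac14+o(1))n,\qquad\|w\|_\infty\prec1. \tag{13}$$

So w.o.p. the unit vector $u=w/\|w\|$ is defined and satisfies $\|u\|_\infty\le n^{-1/3}$. Put $Z_\mu=\langle x^\mu,u\rangle$. Then $y_\mu Z_\mu$ equals $0$ for $\mu\in T$ and $|Z_\mu|$ for $\mu\notin T$.

First reveal $T$, $g$ and $(x^\mu)_{\mu\in T}$. This determines $u$ and the labels on $T$, and leaves the other $x^\mu$ independent with their original law. By (I) and the first formula of Lemma 4.3,

$$\langle H_i,u\rangle=\frac1n\sum_{\nu\in R_1}y_\nu(Z_\nu-u_i)=\frac1n\sum_{\nu\in R_1\setminus T}|Z_\nu|+O(|u_i|)=\frac1{\sqrt{2\pi}}+o(1). \tag{14}$$

Next reveal $(x^\nu)_{\nu\in R_1\setminus T}$. This determines $H$, which is typical w.o.p. by Lemma 4.2. Write

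$$\langle B,u\rangle=\sum_{\mu\in R_2\setminus T}\Big[\psi_i(x^\mu)|Z_\mu|-\operatorname{sgn}(Z_\mu)\langle\xi(x^\mu),u\rangle\Big]-\langle b,u\rangle,\qquad b=\sum_{\mu\in R_2\cap T}y_\mu\xi(x^\mu).$$

Given the revealed data, the bracketed terms are independent, and their moments are bounded by (8), (9) and (P). By (I), Lemma 4.3 and (14), their sum is

$$\frac n4\cdot\sqrt{\frac2\pi}\cdot\frac1{2\pi}+o(n)=\frac n{\sqrt{32\pi^3}}+o(n).$$

The vector $b$ is a function of $(X,T,g-w)$, because $\xi$ does not depend on the labels and the labels on $T$ are the signs of the $\lambda_\mu$. Given $(X,T,g-w)$, the variable $\langle b,w\rangle$ is thus a centered Gaussian with variance at most $\|b\|^2$. By (11) and (13), $\langle b,u\rangle\prec n^{3/4}$. Together with (10), this proves

$$\langle A_i,u\rangle=\frac n{\sqrt{32\pi^3}}+o(n). \tag{15}$$

### 4.5 From the angle to the dimension

For $v\in C_i$ and $t\ge0$, condition (2) gives

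$$\langle g,v\rangle\le\langle w,v\rangle\le\langle w-tA_i,v\rangle.$$

By (3), $f_{C_i}(g)\le\|w-tA_i\|^2$. Take $t=\langle A_i,w\rangle/\|A_i\|^2$, which is positive w.o.p. Then (12), (13) and (15) show that w.o.p.

$$f_{C_i}(g)\le\|w\|^2\Big(1-\frac{\langle A_i,u\rangle^2}{\|A_i\|^2}\Big)\le\Big(1-\frac1{64\pi^3}+\frac\varepsilon2\Big)\frac n4.$$

The resulting bound on $f_{C_i}(g)$ concerns only $(X,y,g)$. It therefore holds w.o.p. in the original model, where $g$ is independent of $C_i$. By Markov's inequality, w.o.p. its conditional failure probability given $(X,y)$ is at most $1/n$. The exceptional $g$ then contribute at most $(\mathbb E\|g\|^4/n)^{1/2}=O(\sqrt n)$ to $\delta(C_i)$. This proves Theorem 4.1. $\square$

## 5 New estimate II: each further memory costs half a dimension

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $K\subset\mathbb R^n$ be a fixed polyhedral cone, and let $a^1,\dots,a^k$ be independent uniform sign vectors with $k\ge2\delta(K)+\varepsilon n$. Then*

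$$\mathbb P\{\text{some }v\in K\setminus\{0\}\text{ has }\langle a^\mu,v\rangle\ge0\text{ for all }\mu\le k\}\le e^{-cn}.$$

Throughout the proof, $\eta=10^{-6}\varepsilon$ and $\theta=\eta^5/9$.

### 5.1 One constraint

**Lemma 5.2.** *Let $a$ be a uniform sign vector, and put $K^a=\{v\in K:\langle a,v\rangle\ge0\}$. For all large $n$, uniformly over polyhedral cones with $\delta(K)\ge\eta n$,*

$$\mathbb E\,e^{\theta(\delta(K^a)-\delta(K))}\le e^{-\theta(1/2-\eta)}.$$

*Proof.* Write $D=\delta(K)$ and $f=f_K$. Let $F(z)$ be the face whose relative interior contains $\Pi_Kz$, and let $P(z)$ be the orthogonal projection onto its span. Outside finitely many hyperplanes, $f$ has Hessian $2P$.

*The curvature is close to $D$.* Given $F(g)=F$, the vector $\Pi_Kg$ is a standard Gaussian on $\operatorname{span}F$ conditioned to lie in a cone. Its squared length is therefore chi-square with $\dim F$ degrees of freedom, and

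$$\operatorname{tr}P(g)=\mathbb E[f(g)\mid F(g)].$$

Thus $\operatorname{tr}P(g)$ has mean $D$. By the Poincaré inequality, its variance is at most $\operatorname{Var}f(g)\le4D$. For a fixed orthogonal projection $P$, the variable $a^\top Pa$ has mean $\operatorname{tr}P$ and variance at most $2n$. Hence

$$\mathbb E\big(a^\top P(g)a-D\big)^2\le6n.$$

For fixed $a$ and $\tau$, the density of the law of $g+\tau a$ relative to that of $g$ has second moment $e^{n\tau^2}$. Cauchy–Schwarz gives

$$\mathbb E\big|a^\top P(g+\tau a)a-D\big|\le\sqrt{6n}\;e^{n\tau^2/2}. \tag{16}$$

*One Taylor step.* Put $t=\langle a,\Pi_Kg\rangle_-/D$. By the symmetry of $a$ and the bounds $\mathbb E_a\langle a,v\rangle^4\le3\|v\|^4$ and $\mathbb E\|g\|^4\le3n^2$,

$$\mathbb E[Dt^2]=\frac{\mathbb Ef(g)}{2D}=\frac12,\qquad\mathbb E(nt^2)^2\le\frac9{\eta^4}. \tag{17}$$

Since $t\ge0$, every $v\in K^a$ satisfies $\langle g,v\rangle\le\langle g+ta,v\rangle$. Also $2t\langle a,\Pi_Kg\rangle=-2Dt^2$. So (3) and Taylor's formula give, almost surely,

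$$f_{K^a}(g)\le f(g+ta)=f(g)-Dt^2+\mathcal E, \tag{18}$$

where

$$\mathcal E=2\int_0^t(t-\tau)\big(a^\top P(g+\tau a)a-D\big)\,d\tau.$$

Both $a^\top Pa$ and $D$ lie in $[0,n]$, so $|\mathcal E|\le nt^2$. For $\Lambda>0$, use this bound and (17) on the event $t>\Lambda/\sqrt n$. On the complementary event, take absolute values, extend the integral to $\Lambda/\sqrt n$ and use (16). This gives

$$\mathbb E|\mathcal E|\le\frac9{\eta^4\Lambda^2}+2\Lambda^2e^{\Lambda^2/2}\sqrt{\frac6n}.$$

Choosing first $\Lambda$ and then $n$ large makes $\mathbb E|\mathcal E|\le\eta/2$.

*The exponential moment.* Set $\Delta=D-\delta(K^a)$ and $\Delta_0=\mathbb E_g[Dt^2]$. Both are nonnegative, and $\Delta\ge\Delta_0-\mathbb E_g|\mathcal E|$ by (18). The function $z\mapsto e^{-\theta z}$ is decreasing and $\theta$-Lipschitz on $[0,\infty)$. Using (17) and $D\le n$,

$$\mathbb Ee^{-\theta\Delta}\le\mathbb Ee^{-\theta\Delta_0}+\theta\,\mathbb E|\mathcal E|\le1-\frac\theta2+\frac{9\theta^2}{2\eta^4}+\frac{\theta\eta}2=1-\theta\Big(\frac12-\eta\Big).$$

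The lemma follows from $1-z\le e^{-z}$. $\square$

### 5.2 Iteration down to a small cone

Let $K^{(j)}$ be $K$ cut by the first $j$ constraints, and put $D_j=\delta(K^{(j)})$. The sequence $D_j$ is nonincreasing, so Lemma 5.2 gives

$$\mathbb E\big[e^{\theta D_j}\mathbf 1_{D_j\ge\eta n}\big]\le e^{-\theta(1/2-\eta)}\,\mathbb E\big[e^{\theta D_{j-1}}\mathbf 1_{D_{j-1}\ge\eta n}\big].$$

Iterate up to $\ell=\lceil2\delta(K)+\varepsilon n/2\rceil\le3n$. Then

$$\mathbb P\{D_\ell\ge\eta n\}\le e^{\theta(\delta(K)-\ell/2+\eta\ell)}\le e^{-\theta\varepsilon n/8}. \tag{19}$$

### 5.3 Removing the small cone

Condition on the first $\ell$ constraints, and suppose that $D_\ell<\eta n$ and $K^{(\ell)}\ne\{0\}$. For large $n$, there remain $k'=k-\ell\ge\varepsilon n/3$ constraints. Apply (4) to them, with $\Omega$ the set of unit vectors in $K^{(\ell)}$ and $\chi(z)=\min(z_-,1)$.

The coordinatewise sign $a$ of $g$ satisfies $\mathbb E[g\mid a]=\sqrt{2/\pi}\,a$. Jensen's inequality and (3) therefore give

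$$\mathbb EM\le2\sqrt{\frac{\pi k'}2}\;\mathbb E\|\Pi_{K^{(\ell)}}g\|\le3\sqrt{k'\eta n}\le\frac{k'}{64}.$$

For a unit vector $v$, the variable $\langle a,v\rangle$ is symmetric, with variance $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P\{\langle a,v\rangle\le-\frac12\}\ge\frac3{32}$, so $\mathbb E\chi(\langle a,v\rangle)\ge\frac3{64}$.

A vector in $\Omega$ satisfying all the remaining constraints would thus force $M\ge3k'/64$. By (4), this has probability at most $e^{-k'/512}$. Together with (19), this proves Theorem 5.1. $\square$

## 6 Closing the full-network argument

Fix $\alpha>\alpha_*$. Put $m=\lfloor\alpha n\rfloor$ and $\varepsilon=\frac12\min(1,\alpha-\alpha_*)$.

For a neuron $i$ and $\mu>r$, let $a^\mu=y_\mu x^\mu$, in the notation of Section 4. Its entries are $s_i^\mu s_j^\mu$ for $j\ne i$, and $s_i^\mu$ in position $i$. These vectors are independent uniform sign vectors, and they are independent of $C_i$. Let $E_i$ be the event that some nonzero $v\in C_i$ satisfies $\langle a^\mu,v\rangle\ge0$ for all $r<\mu\le m$.

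Since $\frac12\big(1-\frac1{64\pi^3}\big)=\alpha_*-\frac32$, Theorem 4.1 shows that w.o.p.

$$2\delta(C_i)+\varepsilon n\le\Big(\alpha_*-\frac32+\frac{3\varepsilon}2\Big)n\le m-r.$$

Apply Theorem 5.1 conditionally on the first $r$ memories. It gives $\mathbb P(E_i)=O(n^{-p})$ for every $p$, uniformly in $i$.

Now suppose $(J,h)$ satisfies (1). The matrix $W=J+\operatorname{diag}(h)$ is symmetric and $A$ is antisymmetric, so

$$\sum_i\langle A_i,W_i\rangle=\sum_{i,j}A_{ij}W_{ij}=0.$$

Some row therefore has $\langle A_i,W_i\rangle\le0$. By (1), this row satisfies $y_\mu\langle x^\mu,W_i\rangle>0$ for all $\mu\le m$. It is nonzero, lies in $C_i$, and witnesses $E_i$. Consequently

$$p_n(m)\le\sum_{i=1}^n\mathbb P(E_i)=O(n^{1-p})\qquad\text{for every }p.$$

This holds for every $\alpha>\alpha_*$, so $\alpha_\pm\le\alpha_*$. Finally, $\pi^3<31.25$ gives $\alpha_*<2-1/4000=1.99975$. Theorem 1.1 follows. $\square$

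## 7 Scope and limits

The theorem covers exactly the model of [S]: uniform binary memories, arbitrary real symmetric zero-diagonal weights, free biases, and no lower bound on the positive margins. The deficit from two is about 250 times the earlier one. The constant is the product of the load $1/2$ that remains after the first $r$ memories and the squared cosine $1/(64\pi^3)$ computed in Section 4.

We do not claim that this constant is close to the true capacity, and the finite certificates in [S] suggest a much lower value. The proof does not establish a sharp threshold, give a useful estimate of how large $n$ must be, or reach the target $1.9$ proposed in [S].

## References

[S] *A stronger explicit upper bound for symmetric Hopfield storage*, research continuation for Milton Lin, November 9, 2026.

[U] *Toward a capacity upper bound of 1.9: A self-contained improvement to $\alpha_-\le2-10^{-29}$*, unpublished manuscript, as described in [S].

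[A] F. Aguirre-López, M. Pastore, S. Franz, *Satisfiability transition in asymmetric neural networks*, J. Phys. A 55 (2022), 305001. arXiv:2204.03577.

[ALMT] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014), 224–294.

[BLM] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[C] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput. EC-14 (1965), 326–334.

[G] E. Gardner, H. Gutfreund, I. Yekutieli, *The phase space of interactions in neural networks with definite symmetry*, J. Phys. A 22 (1989), 1995–2008.

[K] Z. Kabluchko, *An identity for the coefficients of characteristic polynomials of hyperplane arrangements*, arXiv:2008.06719.

[KS] C. J. Klivans, E. Swartz, *Projection volumes of hyperplane arrangements*, arXiv:1001.5095.

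[LP] D. Lofano, G. Paolini, *Euclidean matchings and minimality of hyperplane arrangements*, arXiv:1809.02476.

[Me] S. Mendelson, *Learning without concentration*, J. ACM 62 (2015), Article 21.

[MT] M. B. McCoy, J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom. 51 (2014), 926–963.

[Mz] M. Mézard, *The space of interactions in neural networks: Gardner's computation with the cavity method*, J. Phys. A 22 (1989), 2181–2190.

[O] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[OT] S. Oymak, J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference 7 (2018), 337–446. arXiv:1511.09433.

[SW] A. Stickney, L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res. 3 (1978), 322–333.
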